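\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{\mathcal{D}}
\def\H{\mathcal{H}}
\def\M{\mathfrak{M}}
\def\C{\mathfrak{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A direct proof of Shirokov's theorem on the optimal Hamiltonian for a state with finite entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a mixed quantum state with finite entropy and let $E_0,E>0$. Among the grounded Hamiltonians $H$ with discrete spectrum and $\Tr H\rho\leq E_0$, Shirokov found those for which the maximal entropy at mean energy at most $E$ is smallest. He asked for a direct proof of his formula for their Gibbs state.

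We give a short direct proof of the whole theorem: existence, the explicit formulae and, in the non-degenerate case, uniqueness up to unitaries commuting with $\rho$. Each admissible Hamiltonian is tested on a single state. Apart from elementary calculations, we use only the concavity of the entropy, Klein's inequality and the min-max principle.
\end{abstract}

\tableofcontents

\section{Introduction}

Continuity bounds for entropic quantities of infinite-dimensional quantum systems are usually expressed through $F_H(E)$, the supremum of the von Neumann entropy over the states whose mean energy w.r.t.\ a Hamiltonian $H$ is at most $E$ \cite{W-CB,BDJSH}. In a one-sided bound at a fixed state $\rho$ the Hamiltonian can be adapted to $\rho$. This led Shirokov \cite{Sh} to the following problem: \emph{minimize $F_H(E)$ over the grounded Hamiltonians $H$ such that $\Tr H\rho\leq E_0$.}

Theorem 1 in \cite{Sh} solves it for every mixed state with finite entropy. The Gibbs state of the optimal Hamiltonian is the state $\sigma=\langle\theta\rho\rangle_{\rm q}$, $\theta=E/E_0$, obtained from $\theta\rho$ by cutting down the largest eigenvalues if $\theta>1$ and by raising the largest one if $\theta<1$.

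In the non-degenerate case the proof in \cite{Sh}, which is the only one we know of, reduces the problem to Hamiltonians commuting with $\rho$ and writes $F_H(E)$ as an infimum over an inverse temperature $\beta$. For each $\beta$ the partition function is minimized by induction on the number of zero eigenvalues, with a separate argument for multiple eigenvalues of $\rho$. The resulting piecewise defined function of $\beta$ is then minimized in turn \cite[Lemmas 4--8]{Sh}. The state $\sigma$ is recognized only at the end, and footnote 7 in \cite{Sh} asks for a direct derivation.

We start from $\sigma$ instead. The proof consists of three observations.
\begin{enumerate}
\item For any admissible $H$ with a ground vector $\tau_1$, the state $\sigma$ (if $\theta\geq1$) or the state $\theta\rho+(1-\theta)\pr{\tau_1}$ (if $\theta<1$) has energy at most $E$ and entropy at least $S(\sigma)$.
\item The operator $K=I\ln\|\sigma\|-\ln\sigma$ vanishes wherever $\sigma$ differs from $\theta\rho$. So $\Tr K\sigma=\theta\Tr K\rho$, and a multiple of $K$ attains the bound $S(\sigma)$.
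\item If $H$ attains the bound, then the test state is its Gibbs state. In the non-degenerate case one recovers $H$ by taking the logarithm.
\end{enumerate}
Neither of the two minimizations is needed, nor is the reduction to commuting operators. Finite and infinite ranks are treated together.

The theorem and all its formulae are due to Shirokov, and two of our ingredients also occur in \cite{Sh}. The first observation for $\theta\geq1$ is used there in the degenerate case, and again in the proof of Theorem 3, where it is combined with Theorem 1 to treat non-grounded Hamiltonians. The energy identity in the second observation is checked there by calculation once the optimizer has been found. What we add is the treatment of $\theta<1$, the uniqueness argument, and the fact that these steps replace the optimization entirely.

Section 2 fixes the notation. The theorem is stated and proved in Section 3. The Appendix proves the two auxiliary lemmas, both of which are versions of known facts. No result of \cite{Sh} is used.

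\section{Preliminaries}

Let $\H$ be a separable infinite-dimensional Hilbert space. A \emph{state} is a positive operator $\omega$ on $\H$ with unit trace, $\supp\omega$ is the closure of its range and $\|\omega\|$ is its largest eigenvalue. Its \emph{entropy} is $S(\omega)=\Tr\eta(\omega)\in[0,+\infty]$, where $\eta(x)=-x\ln x$ and $\eta(0)=0$. We need three textbook facts.
\begin{itemize}
\item The entropy is concave \cite{W}.
\item \emph{Klein's inequality} \cite{OP,W}: $S(\omega)\leq-\Tr\omega\ln\gamma$ for any states $\omega$ and $\gamma$. If the right side is finite, equality holds if and only if $\omega=\gamma$. In particular, this is true for probability distributions.
\item If $0\leq X\leq Y$ are compact operators, then the $i$-th largest eigenvalue of $X$ does not exceed that of $Y$. This follows from the min-max principle \cite[Section XIII.1]{RS}.
\end{itemize}

We work with the same class of Hamiltonians as \cite{Sh}. A \emph{grounded Hamiltonian} is an operator
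\begin{equation}\label{H-form}
H=\sum_{k=1}^{N}h_k\pr{\tau_k},\qquad 0=h_1\leq h_2\leq\dots,\qquad N\leq+\infty,
\end{equation}
where $\{\tau_k\}$ is an orthonormal system, such that
\begin{equation}\label{H-cond}
\sum_{k=1}^N e^{-\beta h_k}<+\infty\quad\textrm{for some }\beta>0.
\end{equation}
It is regarded as a self-adjoint operator, with its natural domain $\D(H)$, on the closed span $\H_H$ of $\{\tau_k\}$. Vectors outside $\H_H$ have infinite energy. Thus, for a positive trace class operator $\omega$ we put
$$
\Tr H\omega=\sum_{k}h_k\langle\tau_k|\omega|\tau_k\rangle\quad\textrm{if }\supp\omega\subseteq\H_H,\qquad \Tr H\omega=+\infty\quad\textrm{otherwise},
$$
and $e^{-\beta H}=\sum_ke^{-\beta h_k}\pr{\tau_k}$ for $\beta\geq0$. The function $\omega\mapsto\Tr H\omega$ is additive, positively homogeneous and monotone. For $E\geq0$ let
$$
\C_{H,E}=\{\omega\textrm{ is a state}\,|\,\Tr H\omega\leq E\},\qquad F_H(E)=\sup_{\omega\in\C_{H,E}}S(\omega).
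$$
A state attaining this supremum is called the \emph{Gibbs state} and denoted by $\gamma_H(E)$.

If $\beta\geq0$ and $Z=\Tr e^{-\beta H}<+\infty$, then Klein's inequality gives, for every state $\omega$ of finite energy,
\begin{equation}\label{GVP}
S(\omega)\leq\beta\Tr H\omega+\ln Z,\quad\textrm{with equality if and only if }\;\omega=e^{-\beta H}/Z.
\end{equation}
In particular, $F_H$ is finite. The next lemma is a form of the Gibbs variational principle (cf.\ \cite{W}, \cite[Proposition 1]{EC}, \cite[Lemma 1]{Sh}). It is proved in Appendix A-2.

\begin{lemma}\label{Gibbs}
Let $H$ be a grounded Hamiltonian and $E>0$. A state $\gamma\in\C_{H,E}$ satisfies $S(\gamma)=F_H(E)$ if and only if there is $\beta\geq0$ such that
\begin{equation}\label{G-cond}
Z=\Tr e^{-\beta H}<+\infty,\qquad\gamma=e^{-\beta H}/Z,\qquad\beta\Tr H\gamma=\beta E.
\end{equation}
There is at most one such state.
\end{lemma}

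\section{The main result}

Fix $E_0,E>0$, put $\theta=E/E_0$, and consider a mixed state
\begin{equation}\label{rho}
\rho=\sum_{i=1}^np_i\pr{\varphi_i},\qquad p_1\geq p_2\geq\dots>0,\qquad 2\leq n\leq+\infty,
\end{equation}
where $\{\varphi_i\}$ is orthonormal. As in \cite{Sh}, we distinguish two cases:
\begin{itemize}
\item case $A$ (degenerate): $n<+\infty$ and $\theta np_n\geq1$;
\item case $B$ (non-degenerate): $n=+\infty$, or $n<+\infty$ and $\theta np_n<1$.
\end{itemize}
For natural $k\leq n$ let
$$
d_k=\sum_{i>k}p_i,\qquad s_k=\sum_{i>k}\eta(p_i),\qquad P_k=\sum_{i>k}\pr{\varphi_i}.
$$
Put $m=1$ if $\theta\leq1$, and
\begin{equation}\label{m-def}
m=\max\{k\leq n\,|\,\theta(d_k+kp_k)\geq1\}\quad\textrm{if }\theta>1.
\end{equation}
The maximum exists, since $d_k+kp_k=\sum_i\min\{p_i,p_k\}$ equals $1$ for $k=1$ and tends to $0$ as $k\to+\infty$ if $n=+\infty$. Define
\begin{equation}\label{sigma}
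\sigma=\sum_{i=1}^nq_i\pr{\varphi_i},\qquad
q_i=\begin{cases}c,&i\leq m,\\ \theta p_i,&i>m,\end{cases}\qquad c=\frac{1-\theta d_m}{m}.
\end{equation}
In the notation of \cite{Sh}, $m=\mu_{\rm q}(\theta\rho)$ and $\sigma=\langle\theta\rho\rangle_{\rm q}$, because the inequality in (\ref{m-def}) can be written as $\sum_{i\leq k}\theta p_i-k\theta p_k\leq\theta-1$. We will use the following properties.
\begin{itemize}
\item[(a)] $\sigma$ is a state, and $c=q_1\geq q_2\geq\dots>0$.
\item[(b)] $\sigma\leq\theta\rho$ if $\theta\geq1$, and $\sigma=\theta\rho+(1-\theta)\pr{\varphi_1}$ if $\theta\leq1$.
\item[(c)] All the $q_i$ are equal if and only if case $A$ holds. In this case $\theta\geq1$.
\end{itemize}
Indeed, $\sum_iq_i=mc+\theta d_m=1$. If $\theta\leq1$, then $c=\theta p_1+1-\theta$, which gives (a) and (b). Let $\theta>1$. The inequality in (\ref{m-def}) for $k=m$ says that $c\leq\theta p_m$, which gives (b). If $m<n$, its failure for $k=m+1$ says that $c>\theta p_{m+1}$, while $c=1/n$ if $m=n$. This gives (a). In case $A$ we have $\theta\geq1/(np_n)\geq1$, so either $\theta>1$ and $m=n$, or $\theta=np_n=1$ and $q_i=p_i=1/n$. Conversely, if all the $q_i$ are equal, then $n<+\infty$ and $1/n=q_n\leq\theta p_n$ by (b).

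\smallskip
Let $\M(\rho,E_0)$ be the set of grounded Hamiltonians $H$ with $\Tr H\rho\leq E_0$, and let $\M_E(\rho,E_0)$ consist of those for which $\gamma_H(E)$ exists. We call $H\in\M(\rho,E_0)$ \emph{optimal} if it minimizes $F_H(E)$ over $\M(\rho,E_0)$.

\begin{theorem}[{Shirokov \cite[Theorem 1]{Sh}}]\label{main}
Let $\rho$ be a mixed state (\ref{rho}) with $S(\rho)<+\infty$ and let $E_0,E>0$. There is an operator $H_*=H(\rho,E_0,E)$ in $\M_E(\rho,E_0)$ such that $\gamma_{H_*}(E)=\sigma$ and
\begin{equation}\label{value}
S(\gamma_{H_*}(E))=\inf_{H\in\M_E(\rho,E_0)}S(\gamma_H(E))=\inf_{H\in\M(\rho,E_0)}F_H(E).
\end{equation}
This common value is
\begin{equation}\label{entropy}
S(\sigma)=\sum_{i=1}^n\eta(q_i)=
\begin{cases}\ln n&\textit{in case }A,\\
\eta(1-\theta d_m)+(1-\theta d_m)\ln m+\theta s_m+d_m\eta(\theta)&\textit{in case }B.\end{cases}
\end{equation}

In case $A$ an operator $H\in\M(\rho,E_0)$ is optimal if and only if $\D(H)=\supp\rho$. Each such operator has the Gibbs state $\sigma=\frac1n\sum_{i=1}^n\pr{\varphi_i}$ and can serve as $H_*$. Examples are the following operators on $\supp\rho$:
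\begin{equation}\label{HA}
0\quad\textit{and}\quad\frac{E_0P_{\tilde m}}{p_n(n-\tilde m)},\qquad\tilde m=n-\max\{1\leq k\leq n-1\,|\,p_{n-k+1}=p_n\}.
\end{equation}

In case $B$ the operator $H_*$ acts in $\supp\rho$, has the same domain as $\ln\rho$ and equals
\begin{equation}\label{HB}
H_*=\frac{E_0(I\ln\|\sigma\|-\ln\sigma)}{\ln\|\sigma\|-\Tr\rho\ln\sigma}
=\frac{P_m}{\beta_m}(c_mI-\ln\rho)
=\sum_{i>m}\frac{c_m-\ln p_i}{\beta_m}\,\pr{\varphi_i},
\end{equation}
where $I$ is the identity on $\supp\rho$, $c_m=\ln\frac{1-\theta d_m}{\theta m}$ and $\beta_m=(s_m+d_mc_m)/E_0$. Moreover, $\sigma=e^{-\beta_mH_*}/\Tr e^{-\beta_mH_*}$. If $\theta\geq1$ or $p_1>p_2$, then $H_*$ is the only optimal operator. Otherwise the optimal operators are exactly the operators $UH_*U^*$, where $U$ is a unitary commuting with $\rho$, and their Gibbs states are $U\sigma U^*$.
\end{theorem}

\begin{remark}
The last two sentences make precise the uniqueness ``up to natural isomorphisms'' stated in \cite{Sh}. The proviso cannot be dropped, either for $H_*$ or for its Gibbs state: if $\theta<1$ and $p_1=p_2$, then by (b) the state $\langle\theta\rho\rangle_{\rm q}$ itself depends on the choice of $\varphi_1$.
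\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Formula (\ref{entropy}) follows from (\ref{sigma}), property (c) and the identity $\eta(xy)=x\eta(y)+y\eta(x)$. In particular, $S(\sigma)<+\infty$.

\smallskip
\emph{Step 1: the lower bound.} Given $H\in\M(\rho,E_0)$ of the form (\ref{H-form}), consider the state
\begin{equation}\label{test}
\omega_H=\begin{cases}\sigma&\textrm{if }\theta\geq1,\\ \theta\rho+(1-\theta)\pr{\tau_1}&\textrm{if }\theta<1.\end{cases}
\end{equation}
Then $\Tr H\omega_H\leq\theta\Tr H\rho\leq E$, because $\sigma\leq\theta\rho$ in the first case and $h_1=0$ in the second. Hence
\begin{equation}\label{lower}
F_H(E)\geq S(\omega_H)\geq S(\sigma).
\end{equation}
The last inequality is trivial for $\theta\geq1$. For $\theta<1$ it is Lemma \ref{mix} in Appendix A-1.

\smallskip
\emph{Step 2: attainment.} By (\ref{lower}), any $H_*\in\M(\rho,E_0)$ with $\gamma_{H_*}(E)=\sigma$ satisfies (\ref{value}).

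In case $A$ let $H_*\in\M(\rho,E_0)$ have the domain $\supp\rho$. By (c) and Step 1, $\sigma$ lies in $\C_{H_*,E}$ and satisfies (\ref{G-cond}) with $\beta=0$. So $\gamma_{H_*}(E)=\sigma$. Both operators in (\ref{HA}) vanish on $\varphi_1$, and they give $\rho$ the energies $0$ and $E_0$. Thus they belong to $\M(\rho,E_0)$.

In case $B$ consider the operator
$$
K=I\ln c-\ln\sigma=\sum_{i=1}^n\ln\frac{c}{q_i}\,\pr{\varphi_i}=P_m(c_mI-\ln\rho)
$$
in $\supp\rho$. It is a grounded Hamiltonian, by (a) and because $e^{-K}=\sigma/c$. It is nonzero by (c), and it differs from $-\ln\rho$ by a bounded operator. We have
$$
\Tr K\rho=\ln\|\sigma\|-\Tr\rho\ln\sigma=s_m+d_mc_m=\beta_mE_0,
$$
so $0<\beta_m<+\infty$. Since $K\varphi_i=0$ for $i\leq m$ and $q_i=\theta p_i$ for $i>m$,
\begin{equation}\label{key}
\Tr K\sigma=\theta\Tr K\rho=\beta_mE.
\end{equation}
All three expressions in (\ref{HB}) are therefore equal to $H_*=K/\beta_m$, and
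$$
\Tr H_*\rho=E_0,\qquad\Tr H_*\sigma=E,\qquad\sigma=c\,e^{-\beta_mH_*}.
$$
Thus $H_*\in\M(\rho,E_0)$, and $\gamma_{H_*}(E)=\sigma$ by Lemma \ref{Gibbs}.

\smallskip
\emph{Step 3: uniqueness.} Conjugation by a unitary commuting with $\rho$ preserves $\M(\rho,E_0)$ and $F_H(E)$, so it preserves optimality.

Let $H$ be optimal. Then both inequalities in (\ref{lower}) are equalities. If $\theta<1$, Lemma \ref{mix} gives $\rho\tau_1=p_1\tau_1$. Hence $\omega_H=\sigma$ whenever $\theta\geq1$ or $p_1>p_2$. In the remaining case choose a unitary $U$ commuting with $\rho$ such that $U\varphi_1=\tau_1$, and replace $H$ by $U^*HU$. Then again $\omega_H=\sigma$.

So $\sigma=\gamma_H(E)$. By Lemma \ref{Gibbs}, $\sigma=e^{-\beta H}/Z$ and $\beta\Tr H\sigma=\beta E$ for some $\beta\geq0$. Comparing supports, we get $\H_H=\supp\rho$, which settles case $A$. Comparing norms, we get $c=1/Z$, and hence $\beta H=K$. In case $B$ this and (\ref{key}) give $\beta E=\Tr K\sigma=\beta_mE$. Therefore $H=K/\beta_m=H_*$.
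\end{proof}

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\subsection*{A-1. Mixing with a pure state}

The inequality below is known: it follows from the majorization relation for the spectrum of a mixture (see \cite{N} for finite dimensions) and the Schur concavity of the entropy. We give a short proof that also covers the case of equality.

\begin{lemma}\label{mix}
Let $\rho$ be a state (\ref{rho}) with finite entropy, $0<\theta<1$, and let $\tau$ be a unit vector. The states
$$
\omega=\theta\rho+(1-\theta)\pr{\tau}\quad\textit{and}\quad\sigma=\theta\rho+(1-\theta)\pr{\varphi_1}
$$
satisfy $S(\omega)\geq S(\sigma)$. Equality implies that $\rho\tau=p_1\tau$.
\end{lemma}

\begin{proof}
Let $w_1\geq w_2\geq\dots$ be the positive eigenvalues of $\omega$, and $q_1\geq q_2\geq\dots$ those of $\sigma$. Since $\omega\geq\theta\rho$, we have $w_i\geq\theta p_i=q_i$ for $2\leq i\leq n$. The numbers $\ln(w_1/w_i)$ are nonnegative and the first of them is zero, so
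$$
S(\omega)+\ln w_1=\sum_iw_i\ln\frac{w_1}{w_i}\geq\sum_{i=1}^nq_i\ln\frac{w_1}{w_i}\geq S(\sigma)+\ln w_1.
$$
The last step is Klein's inequality for the distributions $\{q_i\}$ (padded with zeros) and $\{w_i\}$. As $S(\sigma)$ is finite, equality forces $w_1=q_1$. Then a unit eigenvector $\psi$ of $\omega$ with the eigenvalue $w_1$ satisfies
$$
\theta\langle\psi|\rho|\psi\rangle+(1-\theta)|\langle\tau|\psi\rangle|^2=\theta p_1+(1-\theta).
$$
This is possible only if $\rho\psi=p_1\psi$ and $\tau$ is a multiple of $\psi$.
\end{proof}

\subsection*{A-2. Proof of Lemma \ref{Gibbs}}

If (\ref{G-cond}) holds, then (\ref{GVP}) gives $S(\omega)\leq\beta E+\ln Z=S(\gamma)$ for all $\omega\in\C_{H,E}$, with equality only for $\omega=\gamma$. So $\gamma$ is the unique maximizer.

Conversely, let $\gamma\in\C_{H,E}$ and $S(\gamma)=F_H(E)$. The function $F_H$ is finite and nondecreasing on $[0,+\infty)$, and it is concave because the entropy is concave. So it has a supporting line of some slope $\beta\geq0$ at the interior point $E$. Thus every state $\omega$ of finite energy satisfies
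$$
S(\omega)-\beta\Tr H\omega\leq S(\gamma)-\beta E.
$$
For finite $r\leq N$ take $\omega=Z_r^{-1}\sum_{k\leq r}e^{-\beta h_k}\pr{\tau_k}$, where $Z_r=\sum_{k\leq r}e^{-\beta h_k}$. The left side is then $\ln Z_r$. Hence $Z=\sup_rZ_r$ is finite and, by (\ref{GVP}),
$$
\beta E+\ln Z\leq S(\gamma)\leq\beta\Tr H\gamma+\ln Z\leq\beta E+\ln Z.
$$
Equality holds throughout. The equality case of (\ref{GVP}) now gives (\ref{G-cond}). \qed

\end{document}
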